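# The Cost of Following the Measurement Sequence in Diffusion Posterior Sampling — An Exact Query Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Filtering posterior sampling (FPS) solves a linear inverse problem by noising the measurement and making diffusion particles follow the resulting sequence. We determine how far this design can be improved for priors of low entropy. Suppose that the prior is supported very near $K$ points of $\mathbb R^D$, with $\log D\ll\log K\ll D$, and that a random orthogonal projection reveals a fraction $\delta<1/2$ of the dimensions with negligible noise. Consider all adaptive samplers that evaluate the denoiser, to inverse-polynomial precision, only at points agreeing with the noised measurement. When the schedule reaches an inverse-polynomial noise level, their optimal worst-case cost is $K^{1-2\delta+o(1)}$ evaluations. We prove the lower bound and give a sampler attaining it. Noiseless FPS with sequential Monte Carlo and exact scores needs at least $K^{(1-2\delta)/(1-\delta)-o(1)}$ particles. It can therefore be improved, but its cost stays superpolynomial as long as it follows the sequence. If queries may deviate from the sequence by $\tau$ times the norm of the measurement, the exponent is exactly $\max\{1-2(1+\tau)\delta,0\}$. On our hard prior, a single unrestricted evaluation recovers the signal.

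## 1 Introduction

Dou & Song (2024) recast posterior sampling with a diffusion prior as a filtering problem. They noise the measurement $\mathbf y$ into a sequence $\{\mathbf y_k\}$ and run a particle filter, FPS-SMC, whose particles track that sequence. Their guarantee concerns the limit of infinitely many particles and has no rate. The framework leaves the proposals, weights and resampling rule open to improvement. We ask how efficient the best such sampler can be.

Existing lower bounds fall into three groups. The first concerns particle methods, and includes weight collapse (Bickel et al., 2008), accumulated resampling error (Zhu et al., 2026), and a nearly logarithmic particle bound for myopic methods (Golowich et al., 2026). The second shows that posterior sampling is cryptographically hard for some priors (Gupta et al., 2024). Those priors defeat every efficient algorithm, so they do not isolate the cost of filtering. The third gives polynomial bounds on score queries for unconditional sampling (Xun & Price, 2026). To our knowledge, no published bound separates samplers that follow the measurement sequence from those that do not.

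We keep one feature of FPS and leave everything else free. A sampler is *tied* if each point at which it evaluates the denoiser agrees with the noised measurement at that level. Between evaluations it may compute anything. For noiseless measurements, this class contains FPS, FPS-SMC, the replacement method (Song et al., 2021), RePaint (Lugmayr et al., 2022) and SMCDiff (Trippe et al., 2023).

We find the exact query exponent of this class, and of its relaxation to relative residual $\tau$. Table 1 summarizes the results. The lower bounds hold for every measurement matrix with orthonormal rows, including every inpainting mask. The upper bounds are for a uniformly random such matrix.

**Table 1:** Worst-case denoiser evaluations over priors covered by $K$ tiny balls. Here $\log D\ll\log K\ll D$, the measurement is a noiseless random projection with $\delta<1/2$, and the schedule and precision are as in Sections 4 and 5.

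| Sampler | Evaluations |
|---|---|
| FPS-SMC | at least $K^{(1-2\delta)/(1-\delta)-o(1)}$ |
| Best tied sampler | $K^{1-2\delta+o(1)}$ |
| Best sampler with residual $\tau\le\frac1{2\delta}-1$ | $K^{1-2(1+\tau)\delta+o(1)}$ |
| Best sampler with residual $\tau>\frac1{2\delta}-1$ | $O(\log D)$ |

The last row is essentially known: it is the step-size condition for projected gradient descent (Golbabaee & Davies, 2018; see also Leong & Traonmilin, 2025). Our contribution is the first three rows. They show that the boundary of this condition constrains every adaptive algorithm, and they give the exact exponent beyond it. Appendix A credits the techniques we borrow.

## 2 Background

**Linear Inverse Problems.** A signal $\mathbf x^*\sim p$ in $\mathbb R^D$ is observed through $\mathbf y=A\mathbf x^*+\sigma\mathbf n$, where $\mathbf n\sim\mathcal N(0,I_d)$ and $AA^\top=I_d$. Write $P=A^\top A$ and $P^\perp=I-P$ for the projections onto the observed and hidden subspaces.

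**Diffusion Models.** We divide all variables by the signal coefficient $\sqrt{\bar\alpha_k}$. The noised signal then has law $p*\mathcal N(0,t_kI)$, with $t_k=(1-\bar\alpha_k)/\bar\alpha_k$. By Tweedie's formula, evaluating the score is equivalent to evaluating the denoiser

$$\mathbf m(\mathbf q,t)=\int\mathbf x\,\pi_{\mathbf q,t}(d\mathbf x),\qquad \pi_{\mathbf q,t}(d\mathbf x)\propto e^{\Phi_{\mathbf q}(\mathbf x)/t}p(d\mathbf x),\qquad \Phi_{\mathbf q}(\mathbf x)=\langle\mathbf q,\mathbf x\rangle-\tfrac12\|\mathbf x\|^2. \tag{1}$$

**Priors of Low Entropy.** Fix the resolution $\eta=D^{-10}$. Let $\mathcal P_K$ be the class of priors whose support lies within distance $\eta$ of at most $K$ *centers*, each of norm at most $D^2$. It contains empirical distributions on $K$ images and priors on bounded sets of low covering dimension. Put $H=\log K$.

**Assumption 2.1.** *Throughout, $D\to\infty$, $d/D\to\delta\in(0,1)$, $H/\log D\to\infty$ and $H/D\to0$. The schedule $t_1,\dots,t_N>0$ has $N\le\mathrm{poly}(D)$ levels, which may repeat.*

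In particular, $\mathrm{poly}(D)=K^{o(1)}$. "With high probability" (w.h.p.) means with probability $1-o(1)$.

## 3 Filtering Samplers as Query Algorithms

A *measurement sequence* is a family

$$\mathbf y_k=\mathbf y+\sqrt{t_k}\,\boldsymbol\zeta_k,\qquad\boldsymbol\zeta_k\sim\mathcal N(0,I_d).$$

The family $\{\boldsymbol\zeta_k\}$ is independent of $(p,A,\mathbf x^*,\mathbf n)$, and its joint law is otherwise arbitrary. This covers the forward, backward and independent-noise sequences of Dou & Song (2024).

A sampler knows $A$, $\mathbf y$, the sequence and all parameters, and accesses $p$ through adaptive queries. A query $(\mathbf q,k)$ returns $\mathbf m(\mathbf q,t_k)$ plus fresh $\mathcal N(0,\eta^2I)$ noise, which models finite precision.

**Definition 3.1.** *For a constant $\tau\ge0$, a sampler is $\tau$-tied if, whatever answers it receives, each query $(\mathbf q,k)$ satisfies*

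$$\|A\mathbf q-\mathbf y_k\|\le\tau\|\mathbf y\|. \tag{2}$$

The hidden component $P^\perp\mathbf q$ is unrestricted. Tied samplers are the case $\tau=0$.

We measure success by distance to $\mathbf x^*$, following an observation of Jalal et al. (2021). Given $(p,A,\mathbf y)$, the signal is itself a posterior sample. Say that an output *recovers* $\mathbf x^*$ if it lies within $1/D$ of it w.h.p. Such an output is coupled to an exact posterior sample at that distance.

Conversely, suppose some estimator recovers $\mathbf x^*$. Then an independent posterior sample lies within $2/D$ of $\mathbf x^*$ w.h.p. A sampler that stays at distance $\Omega(\sqrt D)$ from $\mathbf x^*$ therefore has expected total variation distance $1-o(1)$ from the posterior.

## 4 The Query Exponent of Tied Samplers

In this section we write

$$\theta=1-2(1+\tau)\delta .$$

### 4.1 A Prior That Hides the Signal

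We build a random prior, independent of $A$, in two steps.

**Step 1: Codewords and the Origin.** Spread mass $1-2/D$ uniformly over $\lfloor K/2\rfloor$ independent $\mathcal N(0,I_D)$ codewords, and put mass $1/D$ at the origin. Apart from the noise in $\mathbf y_k$, the observed part of a query obeying (2) contributes at most about $(1+\tau)\delta D$ to $\langle\mathbf q,\mathbf x^*\rangle$. The signal needs about $D/2$ to beat the origin in (1). The shortfall $\theta D/2$ must come from a lucky hidden component.

**Step 2: Guards.** A sampler can amplify its luck by enlarging the hidden component. To prevent this, take a set $U$ of at most $K/(4D^2)$ unit vectors that covers the sphere nearly optimally (Lemma B.1). Spread the remaining mass $1/D$ uniformly over the *guards*

$$\{j\mathbf u:\mathbf u\in U,\ j=1,\dots,D^2\}.$$

Every large query is captured by a guard, which cancels the advantage of its size.

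This prior has at most $K$ atoms and belongs to $\mathcal P_K$ w.h.p.

**Proposition 4.1.** *Let $\theta>0$, $\gamma>0$ and $\sigma\in[0,1]$, and let $A$ be any matrix with orthonormal rows. For the prior above, the following hold w.h.p. over the prior, the signal and all other randomness.*

*(1) Any given $\tau$-tied sampler with at most $K^{\theta-\gamma}$ queries has output satisfying $\|\hat{\mathbf x}-\mathbf x^*\|^2>(1-\delta)D/2$.*

*(2) If $t_1\le1$, the answer to the single query $(A^\top\mathbf y/\delta,1)$ is within $1/D$ of $\mathbf x^*$.*

*Proof.* See Appendix B. □

**Remark 4.1.** *The proof of part (1) works for any inverse-polynomial precision. It also works if the sampler is told every atom except $\mathbf x^*$.*

### 4.2 A Sampler Attaining the Bound

An upper bound must handle every prior in $\mathcal P_K$, including priors with misleading points at many scales. Algorithm 1 maintains an estimate $\mathbf z$ and an error scale $r$. In each round it corrects the observed part of $\mathbf z$ within the limit (2) and tries many random perturbations of the hidden part. The perturbations are scaled so that the luckiest one forces the denoiser to return a direction of progress. The measurement residual then identifies a good answer.

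Set $\lambda=\min\{1+\tau,1/\delta\}$.

- If $\theta<0$, set $\beta=0$ and $S=1$.
- If $\theta\ge0$, fix $\gamma\in(0,1-\theta)$, and set $\beta=\theta+\gamma/3$ and $S=\lceil K^{\beta+\gamma/3}\rceil$.

The constant $\varepsilon\in(0,1/4)$ is chosen in Appendix C, and $s=\varepsilon/25$.

**Algorithm 1** Tied Sampling by Random Perturbation

1. Set $\mathbf z=0$ and $r=\|\mathbf y\|/\sqrt\delta$.
2. While $r\ge1/(2D)$ and $\|A\mathbf z-\mathbf y\|\le\|\mathbf y\|$, for at most $\lceil4\log D/(\varepsilon s)\rceil$ rounds:
   - Put $\rho=r\sqrt{\beta/(2(1-\delta)H)}$ and draw independent $\mathbf g_1,\dots,\mathbf g_S\sim\mathcal N(0,I_D)$.
   - At level $1$, query $\mathbf q_i=\mathbf z+\lambda A^\top(\mathbf y-A\mathbf z)+A^\top(\mathbf y_1-\mathbf y)+\rho P^\perp\mathbf g_i$. Call the answers $\hat{\mathbf m}_i$.
   - Replace $\mathbf z$ by the candidate $\mathbf z_i=(1-s)\mathbf z+s\hat{\mathbf m}_i$ that minimizes $\|A\mathbf z_i-\mathbf y\|$.
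   - Replace $r$ by $(1-\varepsilon s)r$.
3. Output $\mathbf z$.

Since $A\mathbf q_i-\mathbf y_1=(\lambda-1)(\mathbf y-A\mathbf z)$, the algorithm is $\tau$-tied.

**Assumption 4.1.** *The matrix $A$ is uniformly distributed among matrices with orthonormal rows and is independent of $\mathbf x^*$. Moreover, $\sigma\le\eta$ and $t_1\le\eta^2$.*

**Proposition 4.2.** *Under Assumption 4.1, Algorithm 1 recovers $\mathbf x^*$, uniformly over $p\in\mathcal P_K$. For large $D$ it uses at most $K^{\theta+\gamma}$ queries if $\theta\ge0$, and $O(\log D)$ queries if $\theta<0$.*

*Proof.* See Appendix C. □

Averaging Proposition 4.1 over $A$ and the prior shows that each sampler below the bound fails on some fixed prior in $\mathcal P_K$. This gives our main result.

**Corollary 4.1.** *Under Assumptions 2.1 and 4.1, consider the exponents $a>0$ for which some $\tau$-tied sampler with $K^a$ queries recovers $\mathbf x^*$ uniformly over $\mathcal P_K$. Their infimum is*

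$$\max\{1-2(1+\tau)\delta,\;0\}.$$

## 5 Further Analysis on FPS-SMC

We now show that FPS-SMC does not attain this exponent, even with exact scores. Let $t_1<\dots<t_N$. We use the DDIM sampler of Dou & Song (2024, Section 2) with a constant $c\in(0,1]$; the value $c=1$ gives DDPM. In our coordinates its coefficients are

$$w_k^2=c^2(t_k-t_{k-1})\frac{t_{k-1}}{t_k},\qquad a_k=\sqrt{\frac{t_{k-1}-w_k^2}{t_k}}.$$

The measurement sequence starts from its exact marginal at level $N$ and follows

$$\mathbf y_{k-1}-\mathbf y=a_k(\mathbf y_k-\mathbf y)+w_k\boldsymbol\xi_k,\qquad\boldsymbol\xi_k\sim\mathcal N(0,I_d).$$

At $\sigma=0$, the $M$ particles start independently from $\mathcal N(A^\top\mathbf y_N,(1+t_N)P^\perp)$. For $k=N,\dots,2$, particle $j$ moves to

$$A^\top\mathbf y_{k-1}+P^\perp(\boldsymbol\mu_k^j+w_k\mathbf g_k^j),\qquad\boldsymbol\mu_k^j=a_k\mathbf x_k^j+(1-a_k)\mathbf m(\mathbf x_k^j,t_k), \tag{3}$$

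with independent standard Gaussians $\mathbf g_k^j$. The moved particles are resampled multinomially, with weights proportional to $\exp(-\|\mathbf y_{k-1}-A\boldsymbol\mu_k^j\|^2/2w_k^2)$. The last step has no noise, so the hidden part of the output is one of the vectors $P^\perp\mathbf m(\mathbf x_1^j,t_1)$.

**Proposition 5.1.** *Let $\delta<1/2$, $\gamma>0$, $t_1\ge1/\mathrm{poly}(D)$ and $t_N\ge1$, and let $A$ have orthonormal rows. Take the prior of Section 4.1 with the mass of the guards moved to the origin. If $\sigma=0$ and*

$$M\le K^{\frac{1-2\delta}{1-\delta}-\gamma},$$

*then FPS-SMC with the exact denoiser has $\|\hat{\mathbf x}-\mathbf x^*\|^2>(1-\delta)D/2$ w.h.p. The same holds for all sufficiently small $\sigma=\sigma(D)>0$.*

*Proof.* See Appendix D. □

At the observed fraction $\delta=0.08$ of the random inpainting task in Dou & Song (2024), the exponent is at least $0.913$ for FPS-SMC and exactly $0.84$ for the best tied sampler. It vanishes only once the residual may reach $5.25\|\mathbf y\|$. These are worst-case figures and make no claim about natural images.

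## 6 Conclusion

For low-entropy priors and nearly noiseless random projections with $\delta<1/2$, following the measurement sequence costs $K^{1-2\delta+o(1)}$ denoiser evaluations. FPS-SMC can be improved to this cost and no further within the tied class. Polynomial cost requires queries that leave the sequence by a constant multiple of the measurement.

The results have limits. Algorithm 1 needs an accurate denoiser far from typical noised data, so it establishes tightness rather than a practical method. The general lower bound uses finite precision. At constant $\sigma$, FPS-SMC follows the sequence only softly, and Proposition 5.1 does not cover it. We also leave open whether the exponent in Proposition 5.1 is sharp, and what happens when $\log K$ is proportional to $D$.

## A More Background on Techniques

**Lower Bounds.** Xun & Price (2026) use random codebooks and a comparison with a null oracle to bound the cost of unconditional sampling. We use the same general strategy. The guards, the restriction (2) and the resulting exponent are specific to this work. Lemma B.1 is the classical random covering argument (Rogers, 1963). Lemma D.1 uses the unbiasedness of unnormalized particle measures (Del Moral, 2004).

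**Upper Bounds.** Blumensath (2011) analyzes recovery with projection oracles. Golbabaee & Davies (2018) prove convergence for suitable step sizes above $1/(2\alpha)$, where $\alpha$ is the lower embedding constant. In our setting $\alpha\approx\delta$, so this is the regime $\theta<0$. A related constant $1/2$ appears for alternating projections onto sparse vectors (Hesse et al., 2014). Leong & Traonmilin (2025) treat diffusion denoisers as approximate projections. Randomly perturbed queries occur in nearest-neighbor search (Panigrahy, 2006), and the norm in Appendix C is an atomic norm (Chandrasekaran et al., 2012).

**Standard Facts.** For $\mathbf g\sim\mathcal N(0,I_n)$, we have $\mathbb P(\|\mathbf g\|>\sqrt n+u)\le e^{-u^2/2}$. Two Gaussians with covariance $w^2I$ and means at distance $\Delta$ have total variation distance at most $\Delta/w$.

A centered Gaussian gives a shifted ball no more mass than the centered ball of equal radius (Anderson, 1955). Hence, if $P^\perp\mathbf x^*\sim\mathcal N(0,P^\perp)$ is independent of $\mathbf z$, then

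$$\mathbb P\big(\|P^\perp(\mathbf z-\mathbf x^*)\|^2\le\tfrac23(1-\delta)D\big)\le e^{-\Omega(D)}. \tag{4}$$

Below, $D$ is large, and all $o(1)$ terms are uniform over queries, levels and rounds.

## B Proof of Proposition 4.1

### B.1 Two Lemmas

**Lemma B.1.** *There are a set $U$ of at most $K/(4D^2)$ unit vectors and a number $\kappa>0$ with $\kappa^2=(2-o(1))H/D$ such that $\max_{\mathbf u\in U}\langle\mathbf q,\mathbf u\rangle\ge\kappa\|\mathbf q\|$ for every $\mathbf q$.*

*Proof.* Let $b^2=2\log(K/D^5)$, so that $1\le b\le\sqrt D$. Fix a unit vector $\mathbf v$ and let $\mathbf g$ be standard Gaussian. The event $\langle\mathbf v,\mathbf g\rangle\ge b$ has probability at least $e^{-b^2/2}/(6b)$. Independently, the component of $\mathbf g$ orthogonal to $\mathbf v$ has squared norm at most $D$ with probability at least $1/2$. Thus

$$\mathbb P\Big(\langle\mathbf v,\mathbf g/\|\mathbf g\|\rangle\ge b/\sqrt{b^2+D}\Big)\ge D^{4.5}/(12K).$$

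Let $U$ consist of $\lfloor K/(4D^2)\rfloor$ independent uniform unit vectors. They all miss this cap with probability at most $e^{-D^{2.5}/96}$. A union bound over a $1/D$-net of size at most $(3D)^D$ proves the claim with $\kappa=b/\sqrt{b^2+D}-1/D$. □

**Lemma B.2.** *Let $0<\vartheta\le v$, $\nu\ge1$ and $t,h>0$. If $X$ is a centered Gaussian with variance at most $v\nu Dt$, then*

$$\mathbb E\min\Big\{1,\exp\Big(\frac{X-\vartheta D/2}{t}-\nu h\Big)\Big\}\le e^{-\vartheta h/v}.$$

*Proof.* Use $\min\{1,u\}\le u^b$ with $b=\vartheta/(v\nu)\le1$. The expectation is at most

$$\exp\Big(\frac{b^2v\nu D}{2t}-\frac{b\vartheta D}{2t}-b\nu h\Big).$$

The first two terms cancel. □

The bound depends on neither the level $t$ nor the query size $\nu$.

### B.2 The Weight of the Signal at a Blind Query

The signal is a codeword with probability $1-2/D$, and by symmetry we condition on its being the first. Let $\mathcal H$ be the $\sigma$-field generated by $\mathbf y$, the $\boldsymbol\zeta_k$, the other codewords, and the randomness of the sampler and oracle. Given $\mathcal H$,

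$$\mathbf x^*\sim\mathcal N\Big(\frac{A^\top\mathbf y}{1+\sigma^2},\ P^\perp+\frac{\sigma^2}{1+\sigma^2}P\Big). \tag{5}$$

Call a query *blind* if it is $\mathcal H$-measurable.

Let $\mathcal E$ be the event $D-D^{2/3}\le\|\mathbf x^*\|^2\le4D$. With $B^2=2\log(ND)$, let $\mathcal F\in\mathcal H$ be the event that:

- all other codewords have norm at most $2\sqrt D$;
- $\|\mathbf y\|^2\le(1+\sigma^2)(d+D^{2/3})$;
- $\langle\boldsymbol\zeta_k,\mathbf y\rangle\le B\|\mathbf y\|$ for all $k$.

Both events hold w.h.p.

**Lemma B.3.** *Let $(\mathbf q,k)$ be a blind query satisfying (2), and put $\omega=\pi_{\mathbf q,t_k}(\{\mathbf x^*\})$. On $\mathcal F$,*

$$\mathbb E[\omega\mathbf 1_{\mathcal E}\mid\mathcal H]\le K^{-\theta+o(1)}.$$

*Proof.* Write $t=t_k$ and $X=\langle\mathbf q,\mathbf x^*-\mathbb E[\mathbf x^*\mid\mathcal H]\rangle$. By (5), $X$ is conditionally a centered Gaussian with variance at most $\|\mathbf q\|^2$. By (2), on $\mathcal F$,

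$$\frac{\langle A\mathbf q,\mathbf y\rangle}{1+\sigma^2}\le(1+\tau)(d+D^{2/3})+B\sqrt{tD}.$$

Also $B\sqrt{tD}\le(B/\sqrt H)(D+tH)$, and $B/\sqrt H\to0$. On $\mathcal E\cap\mathcal F$ we obtain

$$\Phi_{\mathbf q}(\mathbf x^*)\le X-(\theta-o(1))D/2+o(1)\,tH. \tag{6}$$

Let $G$ be the maximum of $\Phi_{\mathbf q}$ over the guards. The signal has prior mass at most $3/K$, the origin has mass $1/D$, and each guard has mass at least $1/(DK)$. Therefore

$$\omega\le3D\exp\big(\Phi_{\mathbf q}(\mathbf x^*)/t-\max\{H,G/t\}\big). \tag{7}$$

*Case $\kappa\|\mathbf q\|\le D^2$.* Choose a guard radius within $1$ of $\kappa\|\mathbf q\|$. Lemma B.1 gives $G\ge(\kappa^2\|\mathbf q\|^2-1)/2$. With $\nu=\max\{1,\|\mathbf q\|^2/(Dt)\}$, it follows that

$$\max\{H,G/t\}\ge(1-o(1))\nu H-\frac1{2t}.$$

Combining this with (6) and (7) gives

$$\omega\mathbf 1_{\mathcal E}\le\min\Big\{1,\exp\Big(\frac{X-(\theta-o(1))D/2}{t}-(1-o(1))\nu H\Big)\Big\}.$$

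Lemma B.2 with $v=1$ finishes this case.

*Case $\kappa\|\mathbf q\|>D^2$.* The largest radius gives $G\ge D^2\kappa\|\mathbf q\|/2$. Since $\kappa\ge4/\sqrt D$, on $\mathcal E$ we have $\Phi_{\mathbf q}(\mathbf x^*)\le2\sqrt D\|\mathbf q\|\le G/D$. Then (7) gives $\omega\le3De^{-(1-1/D)H}=K^{-1+o(1)}$. □

### B.3 Completing the Proof

*Part (1).* Let $\mathbf m^\circ$ be the denoiser of the prior with the atom $\mathbf x^*$ deleted. In the *null run*, the sampler receives answers based on $\mathbf m^\circ$. Its queries are then blind and its output is $\mathcal H$-measurable. By (4) and (5), that output satisfies the claimed error bound w.h.p.

On $\mathcal E\cap\mathcal F$, at any query,

$$\|\mathbf m-\mathbf m^\circ\|=\omega\|\mathbf x^*-\mathbf m^\circ\|\le2D^2\omega.$$

Fix the codewords and the measurement sequence, and couple the real and null answers maximally at each step. The probability that the runs first separate at query $i$ is at most the null-run expectation of $2D^2\omega_i/\eta$. Now average over the codewords and the sequence, and apply Lemma B.3. The runs separate with probability at most

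$$o(1)+K^{\theta-\gamma}\cdot\frac{2D^2}{\eta}\cdot K^{-\theta+o(1)}=o(1).$$

*Part (2).* Let $\mathbf q=A^\top\mathbf y/\delta$. W.h.p. $\langle\mathbf q,\mathbf x^*\rangle=(1+o(1))D$, so $\Phi_{\mathbf q}(\mathbf x^*)\ge D/3$.

The other atoms are independent of $\mathbf y\sim\mathcal N(0,(1+\sigma^2)I_d)$. By a union bound, w.h.p. each such atom $\mathbf x$ has $\langle\mathbf q,\mathbf x\rangle\le3\sqrt H\|\mathbf x\|/\delta$. Hence $\Phi_{\mathbf q}(\mathbf x)\le9H/(2\delta^2)=o(D)$.

The signal has prior mass at least $1/K$ and $t_1\le1$, so $1-\omega\le Ke^{-D/4}$. W.h.p. the answer is therefore within $2D^2Ke^{-D/4}+2\eta\sqrt D\le1/D$ of $\mathbf x^*$. □

## C Proof of Proposition 4.2

### C.1 Preliminaries

**Choice of $\varepsilon$.** Define

$$F_u(\alpha)=\alpha^2-2\big((1-\lambda\delta)u-\beta\big)\alpha-\beta.$$

We have $F_u(0)\le0$ and $F_1(1)=\beta-(1-2\lambda\delta)>0$, so the largest root of $F_1$ is below $1$. By continuity, we can fix $\varepsilon\in(0,1/4)$ such that the largest root of $F_u$ is at most $1-3\varepsilon$ whenever $|u-1|\le2\varepsilon$.

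**Isometry.** Let $\mathcal C$ be the set of centers of $p$. Form a dictionary from the standard basis and the normalized nonzero vectors $\mathbf b-\mathbf x^*$, for $\mathbf b\in\mathcal C\cup\{0\}$. Let $\|\mathbf u\|_*$ be the least $\ell_1$ norm of coefficients representing $\mathbf u$ in this dictionary. Then $\|\mathbf b-\mathbf x^*\|_*=\|\mathbf b-\mathbf x^*\|$, and $\|\mathbf u\|\le\|\mathbf u\|_*\le\sqrt D\|\mathbf u\|$ for all $\mathbf u$.

For a fixed unit vector $\mathbf u$, concentration on the sphere gives $\mathbb P(|\|P\mathbf u\|^2-d/D|>a)\le2e^{-\Omega(Da^2)}$. The dictionary is independent of $A$ and has $e^{o(D)}$ elements. Polarization, a union bound and bilinearity show that w.h.p.

$$|\langle P\mathbf u,\mathbf u'\rangle-\delta\langle\mathbf u,\mathbf u'\rangle|\le o(1)\|\mathbf u\|_*\|\mathbf u'\|_*\quad\text{for all }\mathbf u,\mathbf u'. \tag{8}$$

**Other Typical Events.** Partition the support by nearest center. Cells of mass below $1/(KD)$ have total mass at most $1/D$. So w.h.p. the ball of radius $2\eta$ about $\mathbf x^*$ has mass at least $1/(KD)$. Also, w.h.p. all $e^{o(D)}$ standard Gaussian vectors used in the run have norm at most $2\sqrt D$. We discard the complements of these events.

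**Lemma C.1.** *If $\|\mathbf q-\mathbf x^*\|\le D^3$, there is a distribution on the vectors $\mathbf v=\mathbf b-\mathbf x^*$, $\mathbf b\in\mathcal C$, with expectation denoted $\mathsf E$, such that the answer $\hat{\mathbf m}$ at level $1$ satisfies*

$$\|\hat{\mathbf m}-\mathbf x^*-\mathsf E\mathbf v\|\le3\eta\sqrt D,\qquad\mathsf E\|\mathbf v\|^2\le2\,\mathsf E\langle\mathbf v,\mathbf q-\mathbf x^*\rangle+D^{-6}.$$

*Proof.* Write $\pi=\pi_{\mathbf q,t_1}$. Nonnegativity of $\mathrm{KL}(\pi\,\|\,p)$ gives

$$\int\|\mathbf x-\mathbf q\|^2d\pi\le-2t_1\log\int e^{-\|\mathbf x-\mathbf q\|^2/2t_1}dp\le(\|\mathbf x^*-\mathbf q\|+2\eta)^2+2\eta^2\log(KD).$$

Move each $\mathbf x$ to its nearest center $\mathbf b$. This changes the mean, and the root mean square distance to $\mathbf q$, by at most $\eta$. Adding the oracle noise gives the first claim. Moreover,

$$\mathsf E\|\mathbf b-\mathbf q\|^2\le(\|\mathbf x^*-\mathbf q\|+\eta\sqrt D)^2\le\|\mathbf x^*-\mathbf q\|^2+D^{-6}.$$

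Expanding the left side gives the second claim. □

### C.2 One Round

Write $\mathbf e=\mathbf z-\mathbf x^*$. We show that each round, except with probability $O(1/D)$, preserves the invariant

$$\|A\mathbf z-\mathbf y\|\le\sqrt\delta\,r,\qquad\|\mathbf e\|_*\le10r. \tag{9}$$

During a round $r\ge1/(2D)$, so (8) and (9) imply $\|\mathbf e\|\le(1+o(1))r$. Also $r=O(D^2)$, and

$$\mathbf q_i-\mathbf x^*=\mathbf e-\lambda P\mathbf e+\rho P^\perp\mathbf g_i+O(\eta\sqrt D),$$

so Lemma C.1 applies. Together with (8), it gives for each trial

$$\mathsf E\|\mathbf v\|^2\le\mathsf E\Big[2(1-\lambda\delta)\langle\mathbf v,\mathbf e\rangle+2\rho\langle\mathbf v,P^\perp\mathbf g_i\rangle+o(r)\|\mathbf v\|\Big]+o(r^2). \tag{10}$$

**Step 1: Every Answer Is Bounded.** There are at most $KS\le K^2$ pairs $(\mathbf v,i)$. Except with probability $2/K$, all of them satisfy

$$\rho|\langle\mathbf v,P^\perp\mathbf g_i\rangle|\le\rho\sqrt{6H}\,\|P^\perp\mathbf v\|\le2r\|\mathbf v\|.$$

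Since $0\le1-\lambda\delta\le1$, (10) gives $(\mathsf E\|\mathbf v\|^2)^{1/2}\le(6+o(1))r$. Hence $\|\hat{\mathbf m}_i-\mathbf x^*\|_*\le7r$, and every candidate obeys

$$\|\mathbf z_i-\mathbf x^*\|_*\le(10-3s)r\le10(1-\varepsilon s)r. \tag{11}$$

**Step 2: Some Candidate Makes Progress.** We claim that for some $i$,

$$\|\mathbf z_i-\mathbf x^*\|\le(1-2\varepsilon s)r. \tag{12}$$

If $\|\mathbf e\|<(1-2\varepsilon)r$, every candidate has error at most $(1-2\varepsilon+7s)r\le(1-\varepsilon)r$, which suffices.

Otherwise, put $\alpha=\langle\mathbf v,\mathbf e\rangle/\|\mathbf e\|$. We find a trial for which, simultaneously for all $\mathbf v$,

$$2\rho\langle\mathbf v,P^\perp\mathbf g_i\rangle\le-2\beta r\alpha+\beta r^2+(\|\mathbf v\|^2-\alpha^2)+o(r)\|\mathbf v\|. \tag{13}$$

This is trivial if $\beta=0$. If $\beta>0$, let $\mathbf u=P^\perp\mathbf e/\|P^\perp\mathbf e\|$. Decompose $P^\perp\mathbf g_i=-Z_i\mathbf u+\mathbf g_i'$, where $Z_i$ is standard normal and independent of $\mathbf g_i'\perp\mathbf u$.

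Each $Z_i$ lies in $[\sqrt{2\beta H},\sqrt{2\beta H}+1]$ with probability $K^{-\beta-o(1)}$. By the choice of $S$, some $Z_i$ does, except with probability at most $1/D$. Take the first such $i$. By (8), $\langle\mathbf v,\mathbf u\rangle=\sqrt{1-\delta}\,\alpha+o(1)\|\mathbf v\|$. Hence

$$-\rho Z_i\langle\mathbf v,\mathbf u\rangle=-\beta r\alpha+o(r)\|\mathbf v\|.$$

Again by (8), the variance of $\langle\mathbf v,\mathbf g_i'\rangle$ is

$$\|P^\perp\mathbf v\|^2-\langle\mathbf v,\mathbf u\rangle^2=(1-\delta)(\|\mathbf v\|^2-\alpha^2)+o(1)\|\mathbf v\|^2.$$

Except with probability $1/D$, none of these $K$ variables exceeds $\sqrt{2\log(KD)}$ standard deviations. In that case

$$\rho\langle\mathbf v,\mathbf g_i'\rangle\le\sqrt\beta\,r\sqrt{\|\mathbf v\|^2-\alpha^2}+o(r)\|\mathbf v\|.$$

Adding the two contributions and using $2ab\le a^2+b^2$ proves (13).

Insert (13) into (10), so that the terms $\mathsf E\|\mathbf v\|^2$ cancel. Put $\bar\alpha=\mathsf E\alpha$. Step 1 and $\bar\alpha^2\le\mathsf E\alpha^2$ give

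$$F_{\|\mathbf e\|/r}(\bar\alpha/r)\le o(1).$$

By the choice of $\varepsilon$, $\bar\alpha\le(1-3\varepsilon+o(1))r$. Therefore

$$\frac{\|\mathbf z_i-\mathbf x^*\|^2}{r^2}\le(1-s)^2+2s(1-s)(1-3\varepsilon)+49s^2+o(1)\le1-6\varepsilon s+50s^2=1-4\varepsilon s.$$

This proves (12).

**Step 3: The Residual Selects a Good Candidate.** By (8) and (11), every candidate has $\|A\mathbf z_i-\mathbf y\|=\sqrt\delta\|\mathbf z_i-\mathbf x^*\|+o(r)$. By (12), the smallest residual is at most $\sqrt\delta(1-\varepsilon s)r$. Together with (11), this restores (9).

### C.3 Completing the Proof

By (8), the initial scale satisfies $\|\mathbf x^*\|\le(1+o(1))r+O(\eta\sqrt D)$. If $r<1/(2D)$, the output $0$ is within $1/D$ of $\mathbf x^*$.

Otherwise (9) holds initially, and w.h.p. it holds through all $O(\log D)$ rounds. It implies $\|A\mathbf z-\mathbf y\|\le\|\mathbf y\|$, so the loop does not stop early. Since initially $r=O(D^2)$, the scale falls below $1/(2D)$ within the allotted rounds. At that point $\|\mathbf e\|\le(1+o(1))r\le1/D$. The number of queries is $O(S\log D)$. □

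## D Proof of Proposition 5.1

Let $\sigma=0$ and $\theta_*=(1-2\delta)/(1-\delta)$. We use $\mathcal H$, $\mathcal E$, $\mathcal F$ and the null run of Appendix B, now without oracle noise. Add to $\mathcal F$ the condition that $\|\boldsymbol\xi_k\|\le2\sqrt D$ for all $k$.

Since $A\mathbf x_k^j=\mathbf y_k$, the resampling weights are proportional to

$$\ell_k^j=\exp\big(\langle\mathbf h_k^j,\boldsymbol\xi_k\rangle-\tfrac12\|\mathbf h_k^j\|^2\big),\qquad\mathbf h_k^j=\frac{1-a_k}{w_k}\big(A\mathbf m(\mathbf x_k^j,t_k)-\mathbf y\big),$$

with $\mathbf m^\circ$ in place of $\mathbf m$ in the null run. From $a_k\ge t_{k-1}/t_k$ we get

$$\frac{(1-a_k)^2}{w_k^2}\le\frac1{c^2}\Big(\frac1{t_{k-1}}-\frac1{t_k}\Big). \tag{14}$$

The exponent is larger than in Proposition 4.1 because resampling cannot inflate the hidden noise.

**Lemma D.1.** *In the null run, w.h.p., all $j$ and $k$ satisfy*

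$$\|P^\perp\mathbf x_k^j\|\le(1+o(1))\sqrt{(1-\delta)Dt_k}+O(\sqrt D). \tag{15}$$

*Proof.* Condition on $\mathbf y$ and the remaining atoms, which w.h.p. all have norm at most $2\sqrt D$. Along each ancestral line, define $\Gamma_N=P^\perp\mathbf x_N$ and $\Gamma_{k-1}=a_k\Gamma_k+w_kP^\perp\mathbf g_k$. By (3), $P^\perp\mathbf x_k^j-\Gamma_k^j$ is a convex combination of $0$ and projected denoiser outputs, so its norm is at most $2\sqrt D$.

Without resampling, $\Gamma_k$ would have law $\mathcal N(0,v_kP^\perp)$, where $v_N=1+t_N$ and $v_{k-1}-t_{k-1}=a_k^2(v_k-t_k)$. As $a_k^2\le t_{k-1}/t_k$, we have

$$v_k\le t_k+t_k/t_N\le t_k+\min\{1,t_k\}.$$

Let $W_k=\prod_{i>k}\big(\frac1M\sum_j\ell_i^j\big)$. For every $f\ge0$,

$$\mathbb E\Big[W_k\,\frac1M\sum_jf(\Gamma_k^j)\Big]=\int f\,d\mathcal N(0,v_kP^\perp). \tag{16}$$

This follows by downward induction on $k$. Averaging over the resampling at step $k$ turns $W_{k-1}\sum_jf(\Gamma_{k-1}^j)$ into $W_k\sum_j\ell_k^jf(a_k\Gamma_k^j+w_kP^\perp\mathbf g_k^j)$. The vector $\boldsymbol\xi_k$ is independent of the earlier steps and of the $\mathbf g_k^j$. Averaging over it replaces each $\ell_k^j$ by $1$.

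By (14), $\sum_{i>k}\max_j\|\mathbf h_i^j\|^2\le V_k:=16D/(c^2t_k)$. Let $\bar{\mathbf h}_i$ be the average of the $\mathbf h_i^j$. Jensen's inequality gives

$$\log W_k\ge\sum_{i>k}\langle\bar{\mathbf h}_i,\boldsymbol\xi_i\rangle-V_k/2.$$

The variable $\exp\big(-\sum_{i>k}(\langle\bar{\mathbf h}_i,\boldsymbol\xi_i\rangle+\|\bar{\mathbf h}_i\|^2/2)\big)$ has mean one. By Markov's inequality, $W_k\ge e^{-V_k}/(ND)$ except with probability $1/(ND)$.

Set $L_k=V_k+\log(MN^2D^2)$, and apply (16) to the indicator of

$$\|\Gamma\|>\sqrt{v_k}\big(\sqrt{D-d}+\sqrt{2L_k}\big).$$

The right side of (16) is at most $e^{-L_k}$. Hence some particle at level $k$ exceeds this radius with probability at most $2/(ND)$. The radius is at most $\sqrt{t_k(D-d)}+O(\sqrt D)+O(\sqrt{t_kH})$. A union bound over $k$ finishes the proof. □

**Step 1: The Weight of the Signal.** Let $\mathbf q$ be a null-run particle at level $t$ satisfying (15). Inequality (6) holds with $\tau=0$, and $X$ now has variance $\|P^\perp\mathbf q\|^2$. Comparison with the origin gives, on $\mathcal F$,

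$$\omega\mathbf 1_{\mathcal E}\le\min\Big\{1,\exp\Big(\frac{X-\vartheta D/2}{t}-(1-o(1))H\Big)\Big\},\qquad\vartheta=1-2\delta-o(1).$$

Put $t_\circ=\sqrt{D/H}$, which tends to infinity.

- If $t\ge t_\circ$, the variance is at most $(1-\delta+o(1))Dt$. Apply Lemma B.2 with $\nu=1$ and $v=1-\delta+o(1)$.
- If $t<t_\circ$, the variance is at most $Dt_\circ$. Then $X>\vartheta D/2$ has probability $e^{-\Omega(\sqrt{DH})}\le1/K$, and otherwise $\omega\mathbf 1_{\mathcal E}\le K^{-1+o(1)}$.

In both cases,

$$\mathbb E[\omega\mathbf 1_{\mathcal E}\mid\mathcal H]\le K^{-\theta_*+o(1)}. \tag{17}$$

**Step 2: Coupling the Runs.** Work on $\mathcal E\cap\mathcal F$, and suppose the real and null particles agree at level $k\ge2$. Their denoiser outputs differ by at most $4\sqrt D\,\omega_j$. By (14) and the bound on $t_1$, there is $\Lambda=\mathrm{poly}(D)$ with two properties:

- the proposals for particle $j$ have total variation distance at most $\Lambda\omega_j$;
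- the ratio $f_j$ of its real to its null value of $\ell_k^j$ satisfies $|\log f_j|\le\Lambda\omega_j$.

Let $u_j$ be the normalized null weights, and put $F=\sum_ju_jf_j$. Then

$$\sum_j|u_jf_j/F-u_j|\le|1-F|+\sum_ju_j|f_j-1|\le2\sum_ju_j|f_j-1|.$$

If every $\Lambda\omega_j\le1$, then $|f_j-1|\le2\Lambda\omega_j$. Given the current particles and the measurement sequence, the $M$ resampling indices are independent of the proposals. The two transitions therefore have total variation distance at most

$$\Lambda\sum_j(1+2Mu_j)\,\omega_j.$$

This bound holds trivially if some $\Lambda\omega_j>1$.

In the null run, the coefficients $1+2Mu_j$ are $\mathcal H$-measurable and sum to $3M$. Couple the transitions maximally, stopping if the null run violates (15). By Lemma D.1 and (17), the runs separate with probability at most

$$o(1)+3\Lambda NMK^{-\theta_*+o(1)}=o(1).$$

**Step 3: The Output.** By (4) and a union bound, w.h.p. all $M$ vectors $P^\perp\mathbf m^\circ(\mathbf x_1^j,t_1)$ of the null run have squared distance above $\frac23(1-\delta)D$ from $P^\perp\mathbf x^*$. By (17) and Markov's inequality, w.h.p. the real denoiser differs from $\mathbf m^\circ$ by at most $1$ at all these particles. Consequently, w.h.p. in the real run,

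$$\min_j\|P^\perp(\mathbf m(\mathbf x_1^j,t_1)-\mathbf x^*)\|^2>(1-\delta)D/2. \tag{18}$$

This proves the claim for $\sigma=0$, however the final particle is selected.

Finally, fix $D$. Since $w_k>0$ for $k\ge2$, the initial law, proposals and weights of FPS-SMC are jointly continuous in the particles, the measurements and $\sigma$, including at $\sigma=0$. The joint law of the codewords, the signal and the level-one particles thus converges weakly as $\sigma\downarrow0$. The event (18) is open, so for all sufficiently small $\sigma$ its probability is at least its value at $\sigma=0$ minus $1/D$. □
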